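# Realizability of Returns-to-Scale Tables in DEA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tone (1995) proved that a reference set of the BCC (Banker-Charnes-Cooper) model never contains both a DMU (Decision Making Unit) with increasing returns-to-scale and one with decreasing returns-to-scale. We will study the converse. Which tables, listing reference sets and the returns-to-scale of the efficient DMUs, come from positive, nondegenerate data with $m$ inputs and $s$ outputs? Fix $m+s\ge3$ and a bound $k\ge2$ on the size of the reference sets. If $m+s\ge2k$, the only restrictions are Tone's condition and the presence of a DMU with constant returns-to-scale. If $m+s<2k$, the question is NP-hard. For $m+s=3$ we will give an exact criterion in terms of drawings in a book with two pages. For reference sets with $m+s-1$ members, it is also coNP-hard to decide whether a realizable table determines the returns-to-scale of a given projected activity.

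**Keywords:** DEA, returns to scale, reference set, book embedding, computational complexity

## 1 Introduction

Banker, Charnes and Cooper (1984) and Banker and Thrall (1992) classified efficient activities as having increasing, constant or decreasing returns-to-scale (IRS, CRS or DRS). Tone (1995, 1996) connected this classification with reference sets. He showed that no reference set includes both IRS and DRS DMUs, and that a single IRS or DRS member passes its class to the projected activity. Later, Krivonozhko, Førsund and Lychev (2012) showed that the class is constant on the relative interior of each face. Mehdiloozad, Mirdehghan, Sahoo and Roshdi (2015) dealt with multiple reference sets.

These studies lead from the data to a table such as Table 1 of Tone (1995), which gives a class for each efficient DMU and a reference set for each inefficient one. We ask about the opposite direction. *Is Tone's condition the only restriction on such a table?* We have not found this question in the literature.

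The question also bears on reference sets consisting entirely of CRS DMUs. Theorem 4 of Tone (1995) assigns CRS to the projection in this case, but that conclusion can fail. We claim no novelty for this observation, and note that the journal version has an erratum (Tone, 2005). We will see that the other rows of the table can force the correct class.

For positive, nondegenerate data with $d=m+s\ge3$ factors, we will prove the following.

1. For $d=3$, a table is realizable if and only if it has a two-page drawing, with one page for IRS, one for DRS and the spine for CRS (Theorem 5).
2. Let reference sets have at most $k\ge2$ members, and let the classes of the projections be unspecified. If $d\ge2k$, Tone's condition and the existence of a CRS DMU are necessary and sufficient (Theorem 6). For every fixed $d<2k$, realizability is NP-hard (Theorem 7).
3. With reference sets of size $d-1$, it is coNP-hard to decide whether a realizable table forces the class of a projection (Theorem 8).

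Sections 2 and 3 collect definitions and preliminary facts, and Section 4 contains the main theorems. A numerical example follows in Section 5 and the output oriented model in Section 6. Section 7 compares our results with earlier ones.

## 2 The BCC Model and Its Tables

### 2.1 The BCC Model

Let $X=(x_j)\in R^{m\times n}$ and $Y=(y_j)\in R^{s\times n}$ be *positive* matrices, where $m,s\ge1$, and put $d=m+s$. Let $e$ be a row vector of ones. The production possibility set is

$$P_B=\{(x,y)\in R^d\mid x\ge X\lambda,\ y\le Y\lambda,\ e\lambda=1,\ \lambda\ge0\}.\tag{1}$$

To evaluate $DMU_o$, we first minimize $\theta$ subject to

$$\theta x_o-X\lambda-s_x=0,\quad Y\lambda-s_y=y_o,\quad e\lambda=1,\quad \lambda,s_x,s_y\ge0,\tag{2}$$

and then maximize $es_x+es_y$ at the optimal $\theta$. The DMU is *efficient* if the result is $\theta^*=1$ with zero slacks. Otherwise its *reference set* is $\{j\mid\lambda_j^*>0\}$, and its *projection* is the efficient activity $(X\lambda^*,Y\lambda^*)$. An activity is efficient if and only if it maximizes $uy-vx$ over $P_B$ for some $v>0$ and $u>0$.

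At an efficient activity $(x,y)$, the optimal dual solutions are given by

$$v\ge0,\quad u\ge0,\quad -vX+uY-u_0e\le0,\quad vx=1,\quad uy-u_0=1.\tag{3}$$

Following Banker and Thrall (1992), the activity has IRS if $\sup u_0<0$, DRS if $\inf u_0>0$, and CRS otherwise.

**Definition 1 (Nondegeneracy)**
*The data are* nondegenerate *if no facet of $P_B$ lies in a hyperplane through the origin, and $\lambda^*$ is unique for every inefficient DMU.*

Data in general position satisfy both conditions. We assume nondegeneracy throughout.

### 2.2 Tables

**Definition 2 (Table)**
*A* table *consists of a finite nonempty set $V$, each member of which is marked IRS, CRS or DRS, and a finite list of nonempty subsets of $V$, called* rows. *Rows may also carry marks. The table is* blank *if no row is marked.*

*A* realization *is a nondegenerate data set with the following properties. Its efficient DMUs are exactly the members of $V$, with the marked classes. Its inefficient DMUs correspond one-to-one to the rows, and each has its row as reference set. The mark of a row, if present, is the class of the projection.*

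We denote by $K$ the simplicial complex formed by the members of $V$ and all nonempty subsets of rows.

## 3 Returns to Scale of Faces

### 3.1 The Class of a Face

Let $C$ be a pointed, full-dimensional polyhedral cone. We identify its faces with those of a polytope that is a cross-section of $C$. A *support* is a nonzero linear functional that is nonnegative on $C$. It *exposes* the face on which it vanishes.

Let $O$ be a vector lying in no facet hyperplane of $C$. A facet is *negative* or *positive* according to the sign of its support at $O$. We say that a proper face is IRS if all facets containing it are negative, DRS if all are positive, and CRS otherwise.

The supports vanishing on a face $F$ are the nonzero nonnegative combinations of the supports of the facets containing $F$. A combination with all coefficients positive exposes $F$. This gives the following lemma.

**Lemma 1**

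(a) *A face is IRS (DRS) if and only if all supports vanishing on it are negative (positive) at $O$.*

(b) *A proper face containing an IRS (DRS) face is IRS (DRS). A face contained in both an IRS face and a DRS face is CRS.*

(c) *A face that is not DRS is exposed by a support negative at $O$. A face that is not IRS is exposed by a support positive at $O$. A CRS face is also exposed by a support vanishing at $O$.*

For the BCC model, let $C\subset R^{d+1}$ be generated by the vectors $(x_j,y_j,1)$ and the $d$ *disposal directions* $(e_i,0,0)$ and $(0,-e_r,0)$, where $e_i,e_r$ are unit vectors. Put $O=(0,0,1)$. The supports have the form

$$(x,y,\kappa)\mapsto vx-uy+u_0\kappa,\qquad v\ge0,\quad u\ge0,\quad -vX+uY-u_0e\le0,\tag{4}$$

and their value at $O$ is $u_0$. The facets of $C$ are those coming from $P_B$ and the positive facet $\kappa=0$. By nondegeneracy, $O$ lies in no facet hyperplane.

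**Lemma 2** *The class of an efficient activity is that of the smallest face containing it. For a projection, this face is a simplex whose vertices are the members of the reference set, and it contains no other generator of $C$.*

*Proof.* Let $F$ be the smallest face containing the efficient activity $(x,y)$. The solutions of (3) are the supports that vanish on $F$ and have $vx=1$. Every support vanishing on $F$ with $v\ne0$ is a positive multiple of one of them. One with $v=0$ has $u_0=uy>0$, and adding its multiples to a solution of (3) gives $\sup u_0=\infty$. Since finite optima of linear programs are attained, the first assertion follows from Lemma 1(a).

Some support with $v>0$ and $u>0$ vanishes on $F$, so $F$ contains no disposal direction. As a relative interior point of $F$, the activity is a convex combination of all DMUs in $F$ with positive weights. For a projection, every convex representation is an optimal $\lambda^*$. Uniqueness of $\lambda^*$ therefore implies that the DMUs in $F$ are affinely independent and form the reference set. □

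Lemmas 1(b) and 2 contain Tone's condition. In three dimensions, the CRS faces form the familiar shadow boundary.

**Lemma 3** *Suppose that $C\subset R^4$ and that facets of both signs occur. Then the image of $C$ modulo $O$ is a cone over a polygon. The CRS faces form a cycle $\gamma$, mapped bijectively onto the boundary of this polygon. The relative interiors of the IRS faces fill one side of $\gamma$, and those of the DRS faces fill the other.*

*Proof.* Some combination of all facet supports with positive coefficients vanishes at $O$. Hence the image is a pointed three-dimensional cone. By Lemma 1, the CRS faces are those mapped into its boundary. The inverse image of a side of the polygon is a face that is not a facet. It is therefore an edge, mapped bijectively onto that side. This gives the cycle $\gamma$.

A boundary point outside $\gamma$ lies only on negative facets or only on positive facets. These two sets of points are open, disjoint and nonempty. By the Jordan curve theorem, they are the two sides of $\gamma$. □

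### 3.2 Known Theorems

The first result combines Steinitz's theorem with the theorem of Barnette (1970).

**Theorem 1 (Prescribed Shadow Boundary)**
*Let $\gamma$ be a cycle in a simplicial triangulation of the 2-sphere. The triangulation is the boundary complex of a convex 3-polytope having a parallel projection onto a polygon, such that the inverse image of the boundary of the polygon is exactly $\gamma$.*

Grünbaum (1969) extended the van Kampen-Flores theorem as follows. An $r$-dimensional join of complexes, each of which is the $i$-skeleton of a $(2i+2)$-simplex for some $i\ge0$, does not embed in $R^{2r}$. Three isolated points and $K_5$ are such complexes, and $K_{3,3}$ is a join of two triples. Kuratowski's theorem thus yields the form that we need.

**Theorem 2 (Nonembeddable Joins)**
*For $h\ge0$, the join of a nonplanar graph with $h$ triples of isolated points does not embed in the sphere of dimension $2h+2$.*

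The next theorem is due to Erdős (1964). The case $h=1$ is trivial.

**Theorem 3 (Dense Families)**
*For each $h\ge1$ there is a constant $c_h$ such that every family of more than $c_hN^{h-3^{1-h}}$ $h$-subsets of an $N$-set contains all $3^h$ transversals of some $h$ disjoint triples.*

Finally, we will use the reduction constructed by Lichtenstein (1982).

**Theorem 4 (Planar Formulae)**
*A 3-CNF formula $\phi$ can be converted in polynomial time into a CNF formula $\phi'$, with additional variables and at most three literals per clause, having two properties. The satisfying assignments of $\phi$ are exactly the restrictions of those of $\phi'$. The variable-clause incidence graph of $\phi'$, together with a cycle through all variables, is planar.*

## 4 Characterization of Realizable Tables

### 4.1 Construction of Data

All our realizations will come from one device. Let $d\ge3$, let $S$ be a full-dimensional simplex in $R^{d-2}$, and let $\omega_j(a,t)$, for $j\in V$, be affine functions on $R^{d-2}\times R$. Write $M(a,t)$ for the set of indices $j$ that maximize $\omega_j(a,t)$. For $E\in K$, put

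$$
\begin{aligned}
N(E)&=\{(a,t)\in S\times R\mid E\subseteq M(a,t)\},\\
N^\circ(E)&=\{(a,t)\in(\operatorname{int}S)\times R\mid E=M(a,t)\}.
\end{aligned}\tag{5}
$$

**Definition 3 (Diagram)**
*The simplex and the functions form a* $d$-diagram *of the table if $N^\circ(E)\ne\emptyset$ for every $E\in K$, and every marked row or singleton $E$ satisfies the following.*

- *If $E$ is marked IRS, then $t<0$ on $N(E)$.*
- *If $E$ is marked DRS, then $t>0$ on $N(E)$.*
- *If $E$ is marked CRS, then $t$ takes both signs on $N^\circ(E)$.*

**Lemma 4** *A table with a $d$-diagram is realizable for all $m,s\ge1$ with $m+s=d$.*

*Proof.* Choose a witness point in each $N^\circ(E)$. If $E$ is marked CRS, choose two, with opposite signs of $t$. Let $a_0,\dots,a_{d-2}$ be the vertices of $S$. Let $\Delta\subset S\times R$ be the simplex with vertices

$$(a_0,-L),\quad(a_0,L),\quad(a_1,\pm1),\ \dots,\ (a_{d-2},\pm1),$$

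where $m-1$ of the last $d-2$ signs are negative. For large $L$, all witnesses are interior to $\Delta$.

Each vertex $(a,t)$ of $\Delta$ supplies one factor. If $t>0$, DMU $j$ receives the output $t+\varepsilon\omega_j(a,t)$. If $t<0$, it receives the input $-t-\varepsilon\omega_j(a,t)$. For small $\varepsilon>0$, this gives $m$ positive inputs and $s$ positive outputs.

A nonzero multiplier $(v,u)\ge0$, scaled to have sum 1, is the vector of barycentric coordinates of a point $(a,t)\in\Delta$. It is positive exactly when this point is interior. We have

$$uy_j-vx_j=t+\varepsilon\omega_j(a,t).\tag{6}$$

The corresponding supporting hyperplane contains precisely the DMUs in $M(a,t)$, and its intercept is $u_0=t+\varepsilon\max_j\omega_j(a,t)$.

Hence every $E\in K$ is exposed by a positive multiplier, and all members of $V$ are efficient. Since every nonempty subset of $E$ is also exposed, disjoint subsets of $E$ have disjoint convex hulls. So $E$ is affinely independent.

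If $E$ is marked IRS or DRS, then $t$ is bounded away from zero on the compact set $N(E)\cap\Delta$. For small $\varepsilon$, the intercept has the sign of $t$ on this set. The same holds at the two witnesses of a set marked CRS. A small translation of all DMUs preserves these signs and all faces. We choose one that moves the facet hyperplanes off the origin. All marks are then correct by Lemma 1(a).

For each row $E$, let $(\bar x,\bar y)$ be its barycenter and add the DMU $(2\bar x,\bar y)$. This leaves $P_B$ unchanged. The positive multiplier exposing $E$ shows that every solution of (2) for the new DMU satisfies

$$(2\theta-1)v\bar x\ge vs_x+us_y,$$

with equality only if $\lambda$ is supported on $E$. Therefore $\theta^*=1/2$ and the slacks vanish. By affine independence, $\lambda^*$ is the uniform weight on $E$. □

### 4.2 Three Factors

We call the horizontal axis of the plane the *spine*, and the two open half-planes the *IRS page* and the *DRS page*.

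**Definition 4 (Two-Page Drawing)**
*A* two-page drawing *of a table is a piecewise linear embedding of $K$ in the plane with the following properties.*

(i) *The relative interior of each simplex lies in one page or in the spine. Marked DMUs and rows lie in the page of their mark, or in the spine if the mark is CRS.*

(ii) *The spine contains at least one DMU.*

(iii) *An edge whose ends are consecutive DMUs on the spine lies in the spine.*

**Lemma 5** *A table with a two-page drawing has a 3-diagram with $S=[0,1]$.*

*Proof.* If $|V|=1$, take $\omega=0$. Otherwise, add a point at infinity to the plane. Place new vertices $p,p'$ on the spine, to the left and to the right of the drawing. Add as edges all missing segments of the spine between consecutive vertices, including the segment $pp'$ through infinity. By (ii) and (iii), the graph is simple and the spine is a cycle $\gamma$.

Add edges until the graph is maximally plane. It is then a triangulation of the sphere on $V\cup\{p,p'\}$ (Diestel, 2017, Proposition 4.2.8). The triangles of $K$ remain faces.

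Apply Theorem 1. Write $z_j$ for the vertex of the resulting polytope that corresponds to $j\in V$, and $\xi$ for the direction of projection. The *slope* of an affine function will mean its derivative along $\xi$. No facet is parallel to $\xi$, so Lemma 3 applies to the cone over the polytope with $O=(\xi,0)$. Its cycle is $\gamma$. After reversing $\xi$ if necessary, the class of every simplex of $K$ agrees with its position in the drawing.

By Lemma 1(c), there is an affine function $g$ of slope zero that vanishes at $p,p'$ and is positive at every $z_j$. The linear map

$$f\mapsto(f(p),\,f(p'),\,\text{slope of }f)$$

on affine functions is onto $R^3$, and its kernel is spanned by $g$. Choose preimages $f_{a,t}$ of $(a,1-a,t)$ that depend affinely on $(a,t)$. Define

$$\omega_j(a,t)=-f_{a,t}(z_j)/g(z_j).\tag{7}$$

For $0\le a\le1$, the function $f_{a,t}+(\max_j\omega_j(a,t))\,g$ is a support of slope $t$. It vanishes at $z_j$ exactly when $j\in M(a,t)$. Conversely, a support exposing $E\in K$ is positive at $p$ and $p'$. After scaling, it has the form just described, with $(a,t)\in N^\circ(E)$. Lemma 1(a) and (c) now give all the conditions of Definition 3. □

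**Theorem 5 (Three Factors)**
*Let $m+s=3$. A table, with any of its rows marked, is realizable if and only if it has a two-page drawing.*

*Proof.* Sufficiency follows from Lemmas 4 and 5.

For necessity, take the cone $C$ of a realization. It has a positive facet. It also has a negative one, since $v=e$, $u=0$ gives a support with $u_0<0$. So Lemma 3 applies. The image of $C$ modulo $O$ is generated by the DMUs and the disposal directions in $R^3$.

The cone generated by the DMUs meets the cone generated by the disposal directions only at zero, because nonzero points of the first have $y>0$ and points of the second have $y\le0$. Neither cone is therefore the whole image, so both kinds of generator occur among the vertices of the polygon. No four vertices alternate between the two kinds, since the corresponding diagonals would cross. Thus the DMUs on $\gamma$ form a nonempty path, and the remaining vertices of $\gamma$ are disposal directions.

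Delete one of these directions from the boundary sphere. By the Schoenflies theorem, we may identify the remainder with the plane so that $\gamma$ becomes the spine and its two sides become the corresponding pages.

Draw one DMU at each vertex of $P_B$. By Lemma 2, this draws all rows in the required positions. Any remaining efficient DMU belongs to no row, and we place it far away, in the appropriate page or on the spine. Finally, consecutive DMUs of $\gamma$ are joined by an edge of $\gamma$, which is the only edge of the polytope between them. This proves (iii). □

**Corollary 1** *Let $m+s=3$. A blank table whose DMUs are all CRS and whose rows are pairs is realizable if and only if the graph of these pairs has a two-page book embedding.*

*Proof.* In a book embedding, all vertices lie on the spine and every edge lies in a page. An edge between consecutive vertices can be moved onto the spine or off it without creating a crossing. □

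### 4.3 Many Factors

**Theorem 6 (Converse of Tone's Condition)**
*Let $k\ge2$ and $m+s\ge2k$. A blank table whose rows have at most $k$ members is realizable if and only if*

(i) *no row contains both an IRS and a DRS DMU, and*

(ii) *some DMU is marked CRS.*

*Proof.* Condition (i) is necessary by Theorem 3 of Tone (1995). For (ii), take $v=e$ and a positive multiple $u$ of $e$ such that $\max_j(uy_j-vx_j)=0$. A maximizing DMU is efficient and has CRS.

For sufficiency, we will construct a $d$-diagram. Consider the monic polynomials $f(\tau)$ of degree $2k$, modulo additive constants. They form an affine space of dimension $2k-1$, on which

$$t=f(-1)-f(1),\qquad\alpha=f(-1)+f(1)-2f(0)\tag{8}$$

are independent affine functions. Complete them to coordinates $(a,t)$, with $\alpha$ as the first component of $a$. Append $d-2k$ further components to $a$, on which nothing below depends.

Let $W$ be the compact set of polynomials $\prod_{l=1}^k(\tau-\rho_l)^2$ whose roots lie either all in $[-3/2,1/4]$ or all in $[-1/4,3/2]$. We give them zero appended coordinates. In the first case, $|1-\rho_l|\ge\frac53|\rho_l|$ and $\rho_l\ne1$, so $f(1)>2f(0)$. In the second case, $f(-1)>2f(0)$. Hence $\alpha>0$ on $W$. We can therefore choose a simplex $S\subset\{\alpha>0\}$ with $W\subset(\operatorname{int}S)\times R$.

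Assign distinct numbers $\tau_j$ to the DMUs as follows:

- the CRS DMUs receive numbers in $[-1/4,1/4]$, one of which is $0$;
- the IRS DMUs receive numbers within $\eta$ of $-1$;
- the DRS DMUs receive numbers within $\eta$ of $1$.

Here $0<\eta<1/4$. Put

$$\omega_j=f(0)-f(\tau_j).\tag{9}$$

For $E\in K$, list its numbers, with repetitions, as $\rho_1,\dots,\rho_k$. By (i), the polynomial $\prod_l(\tau-\rho_l)^2$ belongs to $W$. It is a point of $N^\circ(E)$.

On the compact set $S\times\{0\}$ we have $f(0)-f(\pm1)=-\alpha/2<0$. So, for small $\eta$, the function $\omega_j$ of every IRS or DRS DMU is negative on this set. The DMU with number $0$ has $\omega\equiv0$. Hence, for an IRS or DRS DMU $j$, the convex set $N(\{j\})$ misses $t=0$. It contains $(\tau-\tau_j)^{2k}$, for which $t<0$ in the IRS case and $t>0$ in the DRS case. Thus $t$ has the required sign throughout $N(\{j\})$.

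For a CRS DMU $j$, the polynomial $(\tau-\tau_j)^2(\tau-\frac12)^{2k-2}$ lies in $N^\circ(\{j\})$. It has $t>0$, because

$$f(-1)/f(1)\ge(3/5)^2\,3^{2k-2}>1.$$

Replacing the root $\frac12$ by $-\frac12$ gives a point with $t<0$. Lemma 4 completes the proof. □

### 4.4 Few Factors

We will encode a Boolean formula as a table. The truth values will be the classes of rows that consist only of CRS DMUs.

**The formula.** Start from a formula $\phi'$ given by Theorem 4. Draw it on the sphere with its variable cycle as the equator. In a clause with one literal, write that literal twice.

Replace each variable by consecutive copies $w_1,w_2,\dots$ on the equator. Add the clauses $w_l\vee w_{l+1}$ in the northern hemisphere and $\neg w_l\vee\neg w_{l+1}$ in the southern. They force the copies to alternate in value, and we identify $w_1$ with the original variable. Attach each original occurrence to its own copy, keeping the order of the drawing. Choose the parity of the copy so that the literal is positive in the north and negative in the south.

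Call the result $\psi$. It has polynomial size, and its satisfying assignments correspond to those of $\phi'$. Each clause has two or three distinct variables. This is the monotone planar form of de Berg and Khosravi (2012).

**The graph.** Draw each variable $w$ of $\psi$ as a segment of the equator, running eastward from $w^-$ to $w^+$. Draw each clause as a point joined by arcs to interior points of the segments of its variables. We call this figure the *star* of the clause. Different stars are disjoint, and they cut each hemisphere into regions.

Define a plane graph $G$ with marked vertices as follows.

- The points $w^-,w^+$ and the clause points are CRS vertices. Each segment $w^-w^+$ is an edge.
- Each northern region contains an IRS vertex, and each southern region a DRS vertex. This vertex is joined, inside the region, to all CRS vertices on the boundary of the region.
- Each northern clause point has an additional neighbor of degree one, marked DRS. Each southern clause point has such a neighbor marked IRS.

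The arcs of the stars are not edges of $G$.

**The table.** Write $d=3+2h+q$ with integers $h,q\ge0$. Let $Q$ be a set of $q$ new CRS DMUs. If $h=0$, put $B=\emptyset$. Otherwise, let $B=\{1,\dots,N\}$ index further new CRS DMUs, where

$$|\psi|\,c_hN^{h-3^{1-h}}<\binom Nh\tag{10}$$

and $|\psi|$ is the number of clauses. For fixed $h$, we can take $N$ polynomial in $|\psi|$.

The DMUs of the blank table $T(\psi,h,q)$ are the vertices of $G$, the members of $B\cup Q$, and one *spare* CRS DMU for each CRS vertex of $G$. Its rows are

$$\sigma\cup J\cup Q,\qquad\sigma\text{ an edge of }G,\quad J\subseteq B,\quad|J|=h.\tag{11}$$

Every row has $2+h+q$ members, and the table satisfies (i) and (ii) of Theorem 6. We write $E(w,J)=\{w^-,w^+\}\cup J\cup Q$.

**Lemma 6** *Let $m+s=d$. For each satisfying assignment of $\psi$, the table $T(\psi,h,q)$ has a realization in which every row $E(w,J)$ is DRS if $w$ is true and IRS if $w$ is false.*

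*Proof.* Assign each clause to one variable that satisfies it. Draw a simple closed curve that follows the equator between the segments. At a true variable $w$, let it run from $w^-$ to $w^+$ just north of the segment. On the way, it sends a thin finger along the arc to each clause assigned to $w$, with the clause point at the tip. At a false variable, do the same in the south. Draw the additional neighbor of each clause point inside its finger.

The curve meets $G$ exactly in the CRS vertices and separates the IRS vertices from the DRS vertices. The edge $w^-w^+$ lies on the DRS side exactly when $w$ is true. Put a spare DMU on the curve between each two consecutive CRS vertices, and delete an unused point of the curve. We obtain a two-page drawing of the table whose rows are the edges of $G$, each marked by its page. By Lemma 5, this table has a 3-diagram with functions $\omega_j(a,t)$ and $S=[0,1]$.

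Introduce new coordinates $b_0,\dots,b_{2h-1}$ and $\beta_i$ for $i\in Q$. Keep the old functions, and put

$$\omega_\rho=\sum_{l=0}^{2h-1}b_l\rho^l-\rho^{2h}\quad(\rho\in B),\qquad\omega_i=\beta_i\quad(i\in Q).\tag{12}$$

Consider a nonempty set $\sigma\cup J\cup Q'$, where $\sigma$ is an old simplex or is empty, $J\subseteq B$, $|J|\le h$ and $Q'\subseteq Q$. If $\sigma\ne\emptyset$, take $(a,t)\in N^\circ(\sigma)$ and let $\mu$ be the maximum of the old functions there. If $\sigma=\emptyset$, take any $(a,t)\in(0,1)\times R$ and let $\mu$ exceed that maximum.

If $J\ne\emptyset$, list it with repetitions as $\rho_1,\dots,\rho_h$, and choose $b$ so that

$$\omega_\rho=\mu-\prod_{l=1}^h(\rho-\rho_l)^2.$$

If $J=\emptyset$, choose $b$ so that all $\omega_\rho<\mu$. Put $\beta_i=\mu$ for $i\in Q'$ and $\beta_i<\mu$ otherwise. At the resulting point the maximizers are exactly $\sigma\cup J\cup Q'$, and $t$ is unchanged.

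Finitely many such points supply all the witnesses required by Definition 3, including witnesses of both signs for the members of $B\cup Q$. Choose a simplex $S\subset[0,1]\times R^{d-3}$ with these points in $(\operatorname{int}S)\times R$. A simplex with one vertex at $a=0$ and a large opposite facet in $a=1$ will do.

For $\sigma\ne\emptyset$, the new set $N(\sigma\cup J\cup Q')$ projects into the old set $N(\sigma)$. We therefore have a $d$-diagram in which each row (11) carries the mark of its edge $\sigma$. Lemma 4 gives the realization. □

**Lemma 7** *Let $m+s=d$. In every realization of $T(\psi,h,q)$ there is an $h$-set $J\subseteq B$ such that $\psi$ is satisfied by declaring $w$ true exactly when $E(w,J)$ is DRS.*

*Proof.* Call $J$ *bad* for a northern clause if none of its variables $w$ has $E(w,J)$ DRS. Call $J$ bad for a southern clause if none has $E(w,J)$ IRS. It suffices to find a set $J$ that is bad for no clause.

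We claim that the bad sets of one clause cannot include all transversals of $h$ disjoint triples of $B$. For $h=0$, this means that the empty set is not bad. For $h\ge1$, the claim, Theorem 3 and (10) give the required $J$.

Suppose that the claim fails for a northern clause $c$. Let its variables be $w_1,\dots,w_r$ in eastward cyclic order, where $r$ is 2 or 3. Form a graph $H$ from

- all edges of $G$ with an IRS end;
- the edges $w_l^-w_l^+$ for $1\le l\le r$;
- edges from a new vertex $\nu$ to $c$, $w_1^-$ and $w_2^-$.

*The graph $H$ is nonplanar.* The star of $c$ cuts the northern hemisphere into $r$ pieces. The $l$-th piece has $w_l^+$ and $w_{l+1}^-$ on its boundary, with indices taken cyclically. The region vertices and clause points inside this piece induce a connected subgraph, because two regions separated by an arc of a star are both joined to its clause point. Contract this subgraph to a vertex $i_l$.

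We obtain the cycle

$$w_1^-,\ w_1^+,\ i_1,\ w_2^-,\ w_2^+,\ i_2,\ \dots,\ i_r,\ w_1^-,$$

and $c$ is adjacent to $i_1$ and $i_r$. Together with $\nu$, these edges form a subdivision of $K_{3,3}$ with parts $\{w_1^-,w_2^-,c\}$ and $\{i_1,i_r,\nu\}$.

*The join of $H$ with the triples embeds in a sphere of dimension $2h+2$.* Add the generator $-O$ to the cone $C$ of the realization, and let it represent $\nu$. The new cone $C'$ is pointed. Indeed, $C$ has a negative facet, so some functional is positive on $C\setminus\{0\}$ and negative at $O$.

Let $J$ be any transversal of the triples, and let $\sigma$ be an edge of $H$ not containing $\nu$. The row $\sigma\cup J\cup Q$ is not DRS, either because it has an IRS member or because $J$ is bad. By Lemmas 1(c) and 2, it is a simplex exposed by a support positive at $-O$. So it remains a face of $C'$.

Next, let $j$ be one of $c,w_1^-,w_2^-$. It has both an IRS and a DRS neighbor in $G$. By Lemma 1(b), the face $F=\{j\}\cup J\cup Q$ is CRS. It is exposed by a support vanishing at $O$, so $F\cup\{\nu\}$ spans a face of $C'$. This face is a simplex, because $O$ lies in no facet hyperplane of $C$ and hence not in the span of $F$.

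Thus, in the $d$-polytope that is a cross-section of $C'$, all sets $\sigma\cup J\cup Q$ with $\sigma$ an edge of $H$ are simplex faces. The face figure at $Q$ is a polytope of dimension $d-q=2h+3$; for $Q=\emptyset$, it is the polytope itself. Its boundary contains the join of $H$ with the $h$ triples. This contradicts Theorem 2.

For a southern clause, exchange IRS and DRS and add $O$ in place of $-O$. □

**Theorem 7 (Hardness below the Threshold)**
*Fix $m,s$ and $k$ with $3\le m+s<2k$. It is NP-hard to decide whether a blank table whose rows have at most $k$ members is realizable. This holds even for tables satisfying (i) and (ii) of Theorem 6. For $m+s=3$, the problem is NP-complete.*

*Proof.* Take $h=\lfloor(d-3)/2\rfloor$ and $q=d-3-2h$. The rows of $T(\psi,h,q)$ then have $\lfloor d/2\rfloor+1\le k$ members, and the table can be built in polynomial time. By Lemmas 6 and 7, it is realizable if and only if $\psi$ is satisfiable.

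For $d=3$ and $|V|\ge2$, a certificate is the triangulation on $V\cup\{p,p'\}$ from the proof of Lemma 5, with its cycle $\gamma$ and a naming of the two sides. We can check in polynomial time that it contains $K$ and agrees with the marks. Deleting an interior point of $pp'$ turns such a certificate into a two-page drawing. So the problem is in NP by Theorem 5. □

The obstruction in these tables lies in the marks. Since $G$ is planar, it can always be drawn with one vertex on the spine and everything else in the IRS page. The construction in Lemma 6 then realizes the same rows with different marks.

**Theorem 8 (Inference from the Whole Table)**
*Fix $m,s$ with $m+s\ge3$. Suppose that we are given a blank table, known to be realizable, whose rows have $m+s-1$ members, and a row consisting of CRS DMUs. It is coNP-hard to decide whether this row has the same class in all realizations.*

*Proof.* Given a 3-CNF formula $\phi_0$, take a new variable $w$. Replace each clause $l_1\vee l_2\vee l_3$ by the clauses $l_1\vee l_2\vee w'$ and $\neg w'\vee l_3\vee w$, with a new variable $w'$ each time. The resulting formula is satisfiable with $w$ true. It is satisfiable with $w$ false exactly when $\phi_0$ is satisfiable. The conversion to $\psi$ preserves both statements.

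Take the table $T(\psi,0,d-3)$ and the row $E(w,\emptyset)$. By Lemma 6, this row is DRS in some realization. If $\phi_0$ is satisfiable, it is IRS in another. If $\phi_0$ is unsatisfiable, Lemma 7 shows that it is DRS in every realization. □

## 5 A Numerical Example

Table 1 shows seven DMUs with two inputs and one output. The letters I, C and D stand for IRS, CRS and DRS.

**Table 1: A Reference Set of CRS DMUs That Must Yield IRS**

| DMU | Input 1 | Input 2 | Output | BCC (RTS) | Reference Set | RTS |
|---|---|---|---|---|---|---|
| U1 | 2 | 8 | 2 | 1 (C) | | |
| U2 | 8 | 8 | 4 | 1 (C) | | |
| U3 | 8 | 2 | 2 | 1 (C) | | |
| U4 | 13 | 13 | 6 | 1 (D) | | |
| U5 | 10 | 10 | 3 | 0.650 | U1, U2, U3 | I |
| U6 | 10 | 12 | 4 | 0.774 | U1, U2, U4 | D |
| U7 | 12 | 10 | 4 | 0.774 | U2, U3, U4 | D |

The three reference sets span facets with $(v_1,v_2,u,u_0)$ equal to $(1,1,3,-4)$, $(5,1,15,12)$ and $(1,5,15,12)$. The supports $(2,1,6,0)$ and $(1,2,6,0)$ show that U1, U2 and U3 have CRS. U4 has DRS, because $\frac32$U2 produces the same output with less of both inputs. Thus U5 projects to an IRS activity, although no efficient DMU has IRS.

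Theorem 5 gives this conclusion without the numerical data. In any two-page drawing, the spine carries just U1, U2 and U3. By Definition 4(iii), two sides of their triangle lie in the spine. At least one of these sides also belongs to a triangle containing U4, which lies in the DRS page. The triangle U1, U2, U3 must therefore lie in the IRS page.

Now add a DRS DMU U8 and a row U1, U3, U8. The complex is still planar, and Tone's condition still holds. However, each side of the IRS triangle now belongs to a DRS triangle, so all three sides would have to lie in the spine. The enlarged blank table is not realizable with three factors. By Theorem 6, it is realizable with six.

## 6 The Output Oriented Case

The output oriented model first maximizes the proportional expansion of $y_o$ and then maximizes the sum of slacks. Its efficient activities and their classes are those of Section 2, and Lemma 2 holds with the same proof.

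Our constructions use the orientation only in the last paragraph of the proof of Lemma 4. There we add $(\bar x,\bar y/2)$ in place of $(2\bar x,\bar y)$. The positive multiplier exposing $E$ shows that the optimal expansion factor is 2, that the slacks vanish and that $\lambda^*$ is unique. Theorems 5 to 8 therefore hold for this model as well.

## 7 Comparisons with Other Results

### 7.1 Reference Sets in DEA

Tone (1995, 1996), Krivonozhko, Førsund and Lychev (2012) and Mehdiloozad, Mirdehghan, Sahoo and Roshdi (2015) give necessary properties and procedures for a known data set. Lemmas 1 and 2 restate such properties for nondegenerate data.

Theorems 6 and 7 locate the exact number of factors at which Tone's condition, with the existence of a CRS DMU, becomes sufficient. For $3\le m+s<2k$, no criterion checkable in polynomial time can replace it, unless P = NP. Theorem 8 concerns inference from the table alone. When the data are available, linear programming finds the class.

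### 7.2 Polytopes and Embeddings

The geometric core of Theorem 5 is Barnette's theorem. Lemmas 4 and 5 convert it into positive data with free disposal and no additional efficient DMUs. The squared polynomials in Theorem 6 and Lemma 6 are the classical device for neighborly polytopes (Gale, 1963). Theorem 6 shows that prescribing the classes requires no further dimension.

Graphs with two-page book embeddings are the subgraphs of planar Hamiltonian graphs (Bernhart and Kainen, 1979), and recognizing them is NP-complete by Wigderson (1982). Thus Corollary 1 already implies hardness for $d=3$. The construction of Section 4.4 extends hardness to the full range $d<2k$ and also gives Theorem 8.

The planar part of that construction is close in spirit to the hardness proof for two disjoint connected subgraphs by Gray, Kammer, Löffler and Silveira (2012). Nonembeddable joins have been combined with extremal counting before, to bound the number of faces of embedded complexes; see Parsa (2018).

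For $d=2k-1$, the complex $K$ has dimension at most $k-1$ and lies on a boundary of dimension $2k-2$. For $k\ge4$, piecewise linear embeddability in these dimensions is decidable in polynomial time (Matoušek, Tancer and Wagner, 2011). By Theorem 7, realizability with prescribed returns-to-scale is NP-hard in the same dimensions.

## 8 Conclusion

We have studied the converse of Tone's theorem for positive, nondegenerate data with at least three factors. For blank tables with reference sets of at most $k\ge2$ members, his condition and the existence of a CRS DMU suffice from $2k$ factors on. Below $2k$ factors, realizability is NP-hard. With three factors, the realizable tables are exactly those with a two-page drawing.

Our constructions place each inefficient DMU exactly behind its reference face, so we do not claim that the table survives every small perturbation of the data. Characterizing the tables that do survive remains open. We also leave open whether realizability is in NP when $4\le m+s<2k$.

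## References

[1] Banker, R.D., A. Charnes and W.W. Cooper, 1984, "Some Models for Estimating Technical and Scale Inefficiencies in Data Envelopment Analysis," *Management Science,* 30, 1078-1092.

[2] Banker, R.D. and R.M. Thrall, 1992, "Estimation of Returns to Scale Using Data Envelopment Analysis," *European Journal of Operational Research,* 62, 74-84.

[3] Barnette, D.W., 1970, "Projections of 3-Polytopes," *Israel Journal of Mathematics,* 8, 304-308.

[4] de Berg, M. and A. Khosravi, 2012, "Optimal Binary Space Partitions for Segments in the Plane," *International Journal of Computational Geometry and Applications,* 22, 187-205.

[5] Bernhart, F. and P.C. Kainen, 1979, "The Book Thickness of a Graph," *Journal of Combinatorial Theory, Series B,* 27, 320-331.

[6] Diestel, R., 2017, *Graph Theory,* 5th edition, Berlin, Springer.

[7] Erdős, P., 1964, "On Extremal Problems of Graphs and Generalized Graphs," *Israel Journal of Mathematics,* 2, 183-190.

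[8] Gale, D., 1963, "Neighborly and Cyclic Polytopes," *Proceedings of Symposia in Pure Mathematics,* 7, 225-232.

[9] Gray, C., F. Kammer, M. Löffler and R.I. Silveira, 2012, "Removing Local Extrema from Imprecise Terrains," *Computational Geometry,* 45, 334-349.

[10] Grünbaum, B., 1969, "Imbeddings of Simplicial Complexes," *Commentarii Mathematici Helvetici,* 44, 502-513.

[11] Krivonozhko, V.E., F.R. Førsund and A.V. Lychev, 2012, "Returns-to-Scale Properties in DEA Models: The Fundamental Role of Interior Points," *Journal of Productivity Analysis,* 38, 121-130.

[12] Lichtenstein, D., 1982, "Planar Formulae and Their Uses," *SIAM Journal on Computing,* 11, 329-343.

[13] Matoušek, J., M. Tancer and U. Wagner, 2011, "Hardness of Embedding Simplicial Complexes in $R^d$," *Journal of the European Mathematical Society,* 13, 259-295.

[14] Mehdiloozad, M., S.M. Mirdehghan, B.K. Sahoo and I. Roshdi, 2015, "On the Identification of the Global Reference Set in Data Envelopment Analysis," *European Journal of Operational Research,* 245, 779-788.

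[15] Parsa, S., 2018, "On the Links of Vertices in Simplicial $d$-Complexes Embeddable in the Euclidean $2d$-Space," *Discrete and Computational Geometry,* 59, 663-679.

[16] Tone, K., 1995, "A Simple Characterization of Returns to Scale in DEA," Report 95-B-1, Graduate School of Policy Science, Saitama University.

[17] Tone, K., 1996, "A Simple Characterization of Returns to Scale in DEA," *Journal of the Operations Research Society of Japan,* 39, 604-613.

[18] Tone, K., 2005, "Errata: A Simple Characterization of Returns to Scale in DEA," *Journal of the Operations Research Society of Japan,* 48, 172.

[19] Wigderson, A., 1982, "The Complexity of the Hamiltonian Circuit Problem for Maximal Planar Graphs," Technical Report 298, Department of EECS, Princeton University.
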